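\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Optimal discrete approximation of\\ stochastic absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete approximations of the expected residual minimization problem for stochastic absolute value equations in $n$ variables. Du, Sun, Niu and Zhang showed that accumulation points of quasi-Monte Carlo solutions solve this problem. We first strengthen their theorem to a linear error bound that needs no boundedness or uniqueness of solutions. We then determine how many weighted sample points make the passage to the limit unnecessary. For $n\ge3$, exactly $n(3n+5)/2$ points are needed in the worst case to reproduce the solution set, and exactly one point fewer to make every discrete solution a true solution. For relative accuracy $\eps\in(0,1]$, the optimal number of points has order $\min\{n^2,n/\eps^2\}$. The lower bounds allow the points and weights to be chosen with full knowledge of the problem.

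\medskip
\noindent{\bf Keywords.} Stochastic absolute value equations; expected residual minimization; quasi-Monte Carlo method; scenario reduction

\noindent{\bf AMS Subject Classification.} 90C15, 90C30, 65D32.
\end{abstract}

\section{Introduction}

Given a probability space $(\Omega,\mathcal F,\PP)$, a random matrix $A(\omega)\in\R^{n\times n}$ and a random vector $b(\omega)\in\R^n$, the stochastic absolute value equations (SAVE) of order $n$ are
\begin{equation}\label{save}
A(\omega)x-|x|=b(\omega),
\end{equation}
where $|x|$ is taken entrywise. Already the deterministic equation is NP-hard and is closely tied to the linear complementarity problem \cite{M07,MM06}. Usually no single $x$ satisfies \eqref{save} for all $\omega$. Du, Sun, Niu and Zhang \cite{DSNZ}, who introduced SAVE, therefore considered the expected residual minimization (ERM) problem
\begin{equation}\label{erm}
\min_{x\in\R^n}F(x)=E\|\phi(x,\omega)\|^2,\qquad \phi(x,\omega)=A(\omega)x-|x|-b(\omega).
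\end{equation}
By a \emph{rule} $Q$ we mean a nonempty finite set of points $\omega_1,\dots,\omega_N\in\Omega$ with weights $w_i>0$. It gives the discrete problem
\begin{equation}\label{disc}
\min_{x\in\R^n}F_Q(x)=\sum_{i=1}^Nw_i\|\phi(x,\omega_i)\|^2 .
\end{equation}
We write $\vartheta$ and $\vartheta_Q$ for the solution sets of \eqref{erm} and \eqref{disc}, and $F^*$ for the optimal value of \eqref{erm}. The main theorem of \cite{DSNZ} (Theorem 3.1 there) concerns a sequence of quasi-Monte Carlo rules. It asserts that their solution sets are eventually nonempty and bounded, and that accumulation points of their solutions lie in $\vartheta$. It gives neither a rate nor a number of points, and its boundedness assertion needs a further hypothesis (Example \ref{ex1}).

The ERM approach is due to Chen and Fukushima \cite{CF05}. Existence and boundedness of its solutions for stochastic linear complementarity problems are treated in \cite{CZF09,FCF07}, and stability under a growth condition for general stochastic programs in \cite{S94}. Two general tools bound the size of a rule. The theorems of Carath\'eodory and Richter \cite{R57} preserve a quadratic objective with $O(n^2)$ points; see also \cite{MJF19}. Spectral sparsification \cite{BSS12,CHS16} preserves it within a factor $1+\eps$ with $O(n/\eps^2)$ points. The known lower bounds for sparsification \cite{ACK16,CKST19} apply when the \emph{whole objective} must be approximated. Preserving only the \emph{solutions} can be much cheaper. Hanneke, Moran, Shlimovich and Yehudayoff \cite{HMSY25} showed that $n+1$ weighted points suffice for strictly convex losses in $n$ variables, and $2n$ for linear least squares. The exact threshold for vector-valued regression, found by G. Zhang \cite{Z26}, is also linear in the number of unknowns.

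We show that SAVE admits no such saving, and we find its thresholds. Put
\[
D=\frac{n(3n+5)}2 .
\]
The least number of points that suffices for every SAVE of order $n$ is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Requirement & Number of points & Range\\
\hline
$\vartheta_Q=\vartheta$ & $D$ & $n\ge3$\\
$\vartheta_Q\subseteq\vartheta$ & $D-1$ & $n\ge3$\\
$F\le(1+\eps)F^*$ on $\vartheta_Q$ & $\Theta(\min\{n^2,n/\eps^2\})$ & $n\ge1$, $0<\eps\le1$\\
\hline
\end{tabular}
\end{center}
The second line is the conclusion of \cite[Theorem 3.1]{DSNZ} with no limit taken. The upper bounds follow quickly from the tools just mentioned, and they are attained by reweighting a subset of the quasi-Monte Carlo points. Our main contribution is the three matching lower bounds.

Section 2 proves existence, a boundedness criterion and a linear error bound. Section 3 establishes the two exact thresholds. Section 4 treats a prescribed relative accuracy and compares the best rules with Monte Carlo sampling. Section 5 concludes.

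\section{Expected residual minimization formulation}

The following condition is in force throughout. Matrix norms are spectral norms.

\begin{assum}
$A$ and $b$ are measurable, and $E\|A(\omega)\|^2+E\|b(\omega)\|^2<\infty$.
\end{assum}

Define $z(x)=(x,|x|,1)\in\R^{2n+1}$ and
\[
M(\omega)=[A(\omega),-I,-b(\omega)],\quad \Gamma(\omega)=M(\omega)^TM(\omega),\quad G=E\,\Gamma(\omega),\quad G_Q=\sum_iw_i\Gamma(\omega_i).
\]
Then $F(x)=z(x)^TGz(x)$ and $F_Q(x)=z(x)^TG_Qz(x)$. Let $\Delta_Q$ be the least $\Delta\ge0$ with
\[
(1-\Delta)G\preceq G_Q\preceq(1+\Delta)G,
\]
and $\Delta_Q=\infty$ if there is none. For $s\in\{-1,1\}^n$ let $O_s=\{x: s_ix_i\ge0\text{ for all }i\}$. Finally, let
\[
K=\{d\in\R^n: A(\omega)d=|d|\text{ almost surely}\}.
\]

\begin{lemma}\label{orth}
The set $Z_s=G^{1/2}z(O_s)$ is a polyhedron. If $u_s$ is its point of least norm, then the minimizers of $F$ on $O_s$ form the nonempty polyhedron $\vartheta^s=\{x\in O_s:G^{1/2}z(x)=u_s\}$, whose recession cone is $K\cap O_s$. There is $\beta>0$ such that, for all $s$ and all $x\in O_s$,
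\[
\dist(x,\vartheta^s)\le\beta\|G^{1/2}z(x)-u_s\|.
\]
\end{lemma}

\begin{proof}
The map $z$ is affine on $O_s$, so $Z_s$ is a polyhedron and has a unique point of least norm. Since $F=\|G^{1/2}z\|^2$, the description of the minimizers follows. The recession cone of $\vartheta^s$ consists of the $d\in O_s$ with $G^{1/2}(d,|d|,0)=0$, that is, with $E\|A(\omega)d-|d|\|^2=0$. The last assertion is Hoffman's bound \cite{H52}: the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation of the system.
\end{proof}

\begin{theorem}\label{stab}
\begin{enumerate}
\item[(i)] The sets $\vartheta$ and $\vartheta_Q$ are nonempty for every rule $Q$. The set $\vartheta$ is bounded if and only if $K\cap O_s=\{0\}$ for every orthant $O_s$ that meets it. If $\Delta_Q<1$, the same criterion, with the same $K$, holds for $\vartheta_Q$.
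\item[(ii)] There is $\Delta_0>0$, depending only on $G$, such that every rule with $\Delta_Q\le\Delta_0$ satisfies
\[
\sup_{x\in\vartheta_Q}\dist(x,\vartheta)\le2\beta\sqrt{F^*}\,\Delta_Q .
\]
\item[(iii)] If $F^*=0$ and $\Delta_Q<1$, then $\vartheta_Q=\vartheta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The set $\vartheta$ is the union of those $\vartheta^s$ for which $\|u_s\|$ is least, and the corresponding orthants are exactly those that meet $\vartheta$. This argument also applies to $Q$, which is a multiple of a probability measure. If $\Delta_Q<1$, then $\ker G_Q=\ker G$, so the cone $K$ is the same for both problems.

(ii) Choose $\Delta_0\in(0,1/2]$ so that $(1+\Delta_0)F^*<(1-\Delta_0)\|u_s\|^2$ whenever $\|u_s\|^2>F^*$. Let $x\in\vartheta_Q\cap O_s$. Then
\[
(1-\Delta_Q)\|u_s\|^2\le F_Q(x)\le(1+\Delta_Q)F^*,
\]
so $\|u_s\|^2=F^*$ and $\vartheta^s\subseteq\vartheta$. By the definition of $\Delta_Q$, we have $G_Q=G^{1/2}(I+T)G^{1/2}$ for a symmetric $T$ with $\|T\|\le\Delta_Q$. The point $u=G^{1/2}z(x)$ minimizes the quadratic form of $I+T$ on $Z_s$. With $d=u-u_s$, the optimality conditions at $u_s$ and $u$ give $d^Tu_s\ge0$ and $d^T(I+T)u\le0$. Hence
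\[
\tfrac12\|d\|^2\le d^T(I+T)d\le-d^TTu_s\le\Delta_Q\sqrt{F^*}\,\|d\|,
\]
and Lemma \ref{orth} gives the bound.

(iii) In this case $F$ and $F_Q$ have the same nonempty zero set.
\end{proof}

We now specialize to the quasi-Monte Carlo setting of \cite{DSNZ}.

\begin{assum}\label{qmc}
$\Omega=[0,1]^m$, the measure $\PP$ has a density $\rho$, and $A,b,\rho$ are continuous. The finite sets $\Omega_k\subset\Omega$ have star discrepancies $\delta_k\to0$. The rule $Q_k$ gives weight $\rho(\nu)/|\Omega_k|$ to each $\nu\in\Omega_k$ with $\rho(\nu)>0$.
\end{assum}

\begin{corollary}\label{rate}
Under Assumption \ref{qmc} there is a constant $C$ such that, for all large $k$,
\[
\sup_{x\in\vartheta_{Q_k}}\dist(x,\vartheta)\le C\|G_{Q_k}-G\|,
\]
and the right side tends to zero. It is $O(\delta_k)$ if the entries of $\rho\Gamma$ have bounded Hardy--Krause variation.
\end{corollary}

\begin{proof}
If $Gv=0$, then $\int\|M(\omega)v\|^2\rho(\omega)\,d\omega=0$. By continuity, $M(\nu)v=0$ wherever $\rho(\nu)>0$. Thus $\ker G\subseteq\ker G_{Q_k}$, and so $\Delta_{Q_k}\le\|G_{Q_k}-G\|/\lambda$, where $\lambda$ is the least positive eigenvalue of $G$. Averages of a continuous function over $\Omega_k$ converge to its integral, and by the Koksma--Hlawka inequality the error is at most $\delta_k$ times its variation \cite{N92}. Now apply Theorem \ref{stab}(ii).
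\end{proof}

Since $\vartheta$ is closed, this contains the statement on accumulation points in \cite[Theorem 3.1]{DSNZ}. It also controls sequences that have no accumulation point.

\begin{example}\label{ex1}
Let $\rho\equiv1$ on $[0,1]$. For $A(\omega)=\operatorname{diag}(1,2+\omega)$ and $b=0$, every rule has $\vartheta_Q=\vartheta=\{(t,0):t\ge0\}$. So boundedness can fail although $\rho>0$ and $A(\omega)$ is never a diagonal sign matrix.

For $n=1$, $A=2$, $b(\omega)=1+\omega$ and $\Omega_k=\{1/k,2/k,\dots,1\}$, we have $\delta_k=1/k$, $\vartheta=\{3/2\}$ and $\vartheta_{Q_k}=\{3/2+1/(2k)\}$. So the order in Corollary \ref{rate} is attained.
\end{example}

The next lemma is the starting point for our upper bounds. Its second part is a classical argument on positive quadrature; compare Wilson \cite{W69}.

\begin{lemma}\label{finite}
Every set of probability one contains the points of a rule with $G_Q=G$. Under Assumption \ref{qmc}, for all large $k$ there is such a rule that uses only points of $Q_k$.
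\end{lemma}

\begin{proof}
Richter's theorem \cite{R57} states that the integrals of finitely many integrable functions on a probability space are reproduced by a finitely supported positive measure on that space. This gives the first part.

For the second, let $U$ be the span of $\{\Gamma(\omega):\rho(\omega)>0\}$. A linear functional that is nonnegative on these matrices and nonpositive at $G$ vanishes on all of them, by integration and continuity. Hence $G$ is interior, relative to $U$, to the convex cone they generate. Take a full-dimensional simplex of $U$ in this cone with $G$ in its interior. Its vertices are nonnegative combinations of finitely many $\Gamma(\omega_j)$ with $\rho(\omega_j)>0$. Replace each $\omega_j$ by a nearest point of $\Omega_k$. For large $k$ these are points of $Q_k$, and the vertices move within $U$ by amounts tending to zero. So the new simplex still contains $G$.
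\end{proof}

\section{Exact discrete approximation}

In this section $n\ge3$. Let $V$ be the space of functions
\begin{equation}\label{space}
f(x)=x^TPx+|x|^TRx+p^Tx+r^T|x|,
\end{equation}
where $P,R\in\R^{n\times n}$, $P$ is symmetric, and $p,r\in\R^n$. The coefficients are determined by $f$. Indeed, if $f=0$, then the polynomial $x^TPx+p^Tx+\sum_is_ix_i(Rx+r)_i$ vanishes on $O_s$, hence identically, for every $s$. Varying $s$ shows that all coefficients vanish. Therefore
\[
\dim V=\frac{n(n+1)}2+n^2+2n=D .
\]
For $B=[A,b]\in\R^{n\times(n+1)}$, put $f_B(x)=\|Ax-|x|-b\|^2-\|b\|^2$. This function belongs to $V$, with
\begin{equation}\label{coef}
(P,R,p,r)=(I+A^TA,\,-2A,\,-2A^Tb,\,2b).
\end{equation}

To obtain lower bounds, we construct a function in $V$ that is determined up to a factor by its minimizers. We then realize it with linearly independent functions $f_B$. The polynomial $h_0$ in the first proof is a clique inequality for Padberg's Boolean quadric polytope \cite{P89}.

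Let $e=(1,\dots,1)^T$ and $\sigma(x)=e^Tx-n+3$. Let $S$ be the set of vectors in $\{-1,1\}^n$ with exactly one or two negative entries. For $0<\theta<1/n$ define
\[
g(x)=\big\||x|-e\big\|^2+\frac{\theta}{1-n\theta}\,\sigma(x)^2,\qquad f_0=g-g(0)\in V,
\]
and put $x^s=s-\theta\sigma(s)e$ and $X=\{x^s:s\in S\}$.

\begin{lemma}\label{rigid}
The set of minimizers of $f_0$ is $X$. If $\theta$ is small enough, every $f\in V$ that attains its global minimum at all points of $X$ is a multiple of $f_0$.
\end{lemma}

\begin{proof}
We have $\||x|-e\|^2=\min_{s\in\{-1,1\}^n}\|x-s\|^2$. For fixed $s$, the strictly convex function $\|x-s\|^2+\frac{\theta}{1-n\theta}\sigma(x)^2$ has its minimum $\theta\sigma(s)^2$ at $x^s$. If $s$ has $k$ negative entries, then $\sigma(s)=3-2k$. So $|\sigma|=1$ on $S$ and $|\sigma|\ge3$ at the other sign vectors. This proves the first assertion, with $\min g=\theta$.

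Every function in $V+\R$ can be written uniquely as
\begin{equation}\label{resc}
\tilde f(x)=\sum_{i=1}^nc_i(|x_i|-1)^2+\theta\big[(|x|-e)^T(Tx+t)+h(x)\big],
\end{equation}
with $c,t\in\R^n$, $T\in\R^{n\times n}$, and $h$ a multilinear polynomial of degree at most two. (These expressions span $V+\R$ and have $D+1$ parameters.) For $s\in S$, the point $x^s$ is interior to $O_s$, and $|x^s|-e=-\theta\sigma(s)s$. After division by $\theta$, the conditions $\tilde f(x^s)=0$ and $\nabla\tilde f(x^s)=0$ become
\begin{align}
\theta\sum_ic_i-\theta\sigma(s)s^T(Tx^s+t)+h(x^s)&=0,\label{val}\\
-2c_i\sigma(s)+s_i(Tx^s+t)_i-\theta\sigma(s)(T^Ts)_i+\partial_ih(x^s)&=0,\qquad i=1,\dots,n.\label{grad}
\end{align}
Taken over all $s\in S$, they form a homogeneous linear system in $(c,T,t,h)$ whose coefficients are polynomials in $\theta$. We solve this system at $\theta=0$, where $x^s=s$.

Equation \eqref{val} then says that $h$ vanishes on $S$. A multilinear polynomial of degree at most two is determined by its values on $\{e\}\cup S$, as one sees in the variables $(1-x_i)/2$. Hence those that vanish on $S$ are exactly the multiples of
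\[
h_0(x)=\sigma(x)^2-1-\sum_i(x_i^2-1).
\]
Write $h=\mu h_0$. Since $\partial_ih_0=2(\sigma-x_i)$, equation \eqref{grad} reads
\begin{equation}\label{grad0}
2(\mu-c_i)\sigma(s)+s_i\big((Ts+t)_i-2\mu\big)=0,\qquad s\in S.
\end{equation}
After $s_i^2$ is replaced by $1$, the left side is multilinear of degree at most two, so it is a multiple of $h_0$. It contains no monomial $s_js_l$ with $i,j,l$ distinct, whereas $h_0$ does, because $n\ge3$. So it is the zero polynomial. The coefficient of $s_j$ with $j\ne i$ gives $c_i=\mu$. Then $(Ts+t)_i=2\mu$ on all of $\{-1,1\}^n$, so $T=0$ and $t=2\mu e$.

Thus the solution space has dimension one at $\theta=0$. Rank is lower semicontinuous, so the dimension is at most one for small $\theta>0$, and the space is then spanned by $g-\theta$. If $f$ is as in the lemma, then $f-\min f$ lies in this space. Subtracting the value at the origin shows that $f$ is a multiple of $f_0$.
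\end{proof}

We fix such a $\theta$. The next proof uses a rank-one splitting known from work on the S-lemma \cite{BN01,SZ03}.

\begin{lemma}\label{repr}
Let $L$ be a linear functional on $V$, possibly zero. Suppose that $f\in V$ satisfies $L(f)=0$ and $2P\succ I+R^TR$. Then $f$ is a nonnegative combination of finitely many $f_B$ with $L(f_B)=0$. In particular, the functions $f_B$ span $V$.
\end{lemma}

\begin{proof}
Put
\[
\bar B=[-R,r],\qquad
\Sigma=\begin{pmatrix}2P-I-R^TR&R^Tr-p\\(R^Tr-p)^T&\lambda\end{pmatrix},
\]
with $\lambda$ so large that $\Sigma\succ0$. By \eqref{coef}, any random matrix $Z$ with $EZ=0$ and $EZ^TZ=\Sigma$ satisfies $Ef_{\bar B+Z}=2f$. Also by \eqref{coef}, there are a matrix $C$ and a symmetric matrix $W$ with
\[
L(f_{\bar B+Z})=L(f_{\bar B})+\tr(C^TZ)+\tr(WZ^TZ)\qquad\text{for all }Z.
\]
Let $U$ be $\Sigma^{1/2}$ times an orthogonal matrix, chosen so that $U^TWU$ is diagonal. Let $v=U\xi$ with $\xi$ uniform on $\{-1,1\}^{n+1}$. For each value of $v$, choose a unit vector $a\in\R^n$ orthogonal to $Cv$, and let $Z=\pm av^T$ with an independent uniform sign. Then $EZ=0$ and $EZ^TZ=Evv^T=\Sigma$. For every outcome,
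\[
\tr(C^TZ)=0,\qquad \tr(WZ^TZ)=\xi^TU^TWU\xi=\tr(U^TWU).
\]
So $L(f_{\bar B+Z})$ is constant, and it equals its mean $2L(f)=0$. The last assertion follows by taking $L=0$, since $2P\succ I+R^TR$ defines a nonempty open subset of $V$.
\end{proof}

Fix $x^*\in X$ and define
\begin{equation}\label{Lstar}
L^*(f)=\sum_{x\in X}\big(f(x)-f(x^*)\big).
\end{equation}
Clearly $L^*(f_0)=0$.

\begin{lemma}\label{basis}
The functional $L^*$ is nonzero. Let $L$ be either $0$ or $L^*$, and put $H=\ker L$, $N=\dim H$ and $q(B)=L(f_B)$. Then there are matrices $B_1,\dots,B_N$ such that $f_{B_1},\dots,f_{B_N}$ is a basis of $H$ and
\[
f_0=\sum_{i=1}^Nw_if_{B_i}\qquad\text{with all }w_i>0 .
\]
If $L=L^*$, they can be chosen with $\nabla q(B_i)\ne0$ for all $i$.
\end{lemma}

\begin{proof}
Let $Y=\{B:q(B)=0\}$. Call a closed subset of $Y$ \emph{thin} if its interior relative to $Y$ is empty. We first show that
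\begin{equation}\label{thin}
\{B\in Y:f_B\in H'\}\ \text{ is thin for every proper subspace }H'\subset H .
\end{equation}
Choose a linear functional $L'$ on $V$ that vanishes on $H'$ but not on $H$. By Lemma \ref{repr}, $q'(B)=L'(f_B)$ is a nonzero polynomial, of degree at most two. This proves \eqref{thin} for $L=0$.

Let $L=L^*$, and write $\hat x=(x,-1)$. The quadratic part of $q$ is
\[
q_2(Z)=\tr(ZWZ^T),\qquad W=\sum_{x\in X}\big(\hat x\hat x^T-\hat x^*\hat x^{*T}\big).
\]
The last column of $W$ is $(-u,0)$, where $u=\sum_{x\in X}(x-x^*)$. Here $u\ne0$, because $\sum_{x\in X}x$ is a multiple of $e$ by symmetry, while $x^*$ has entries of both signs. So $W$ is indefinite, and $q_2$ is indefinite of rank at least $2n$. In particular, $L^*\ne0$.

The singular set $\{B\in Y:\nabla q(B)=0\}$ is thin. Indeed, at a singular point $B_0$ we have $q(B_0+Z)=q_2(Z)$. An indefinite form has a zero $Z$ with $\nabla q_2(Z)\neq0$, and then $B_0+tZ$ is a nonsingular point of $Y$ for every $t\ne0$.

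Suppose that \eqref{thin} fails. Then $q'$ vanishes on $Y$ near some nonsingular $B_0\in Y$, so $\nabla q'(B_0)$ is a multiple of $\nabla q(B_0)$. Subtracting a multiple of $L$ from $L'$ does not change $L'$ on $H$, so we may assume that $\nabla q'(B_0)=0$. Now $q'(B_0+Z)$ is a quadratic form in $Z$. Write $q(B_0+Z)=\ell(Z)+q_2(Z)$ with $\ell$ linear and nonzero. A quadratic form that vanishes on a hyperplane has rank at most two, so some $Z_0$ has $\ell(Z_0)=0$ and $q_2(Z_0)\ne0$. For $Z$ near $Z_0$ with $\ell(Z)\ne0$, the number $t=-\ell(Z)/q_2(Z)$ is small and nonzero, and $B_0+tZ\in Y$. Therefore $t^2q'(B_0+Z)=q'(B_0+tZ)=0$. Thus $q'$ vanishes on a nonempty open set, a contradiction. This proves \eqref{thin}.

The function $f_0$ has $P\succeq I$ and $R=0$. So Lemma \ref{repr} applies to the vertices of a small full-dimensional simplex of $H$ with $f_0$ in its interior. Let $B_1,\dots,B_J\in Y$ be the matrices used to represent these vertices. Then $f_0$ stays in the convex cone generated by the $f_{B_j}$ when the $B_j$ are moved slightly within $Y$.

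A finite union of thin sets is thin. We may therefore move $B_1,B_2,\dots$ in turn so that $f_{B_j}$ lies outside every subspace spanned by $f_0$ and at most $N-2$ of the earlier $f_{B_i}$. If $L=L^*$, we also avoid the singular set. After this, $f_0$ is not in the span of fewer than $N$ of the $f_{B_j}$. By Carath\'eodory's theorem for cones, $f_0$ is a positive combination of linearly independent $f_{B_j}$, and there must be exactly $N$ of them.
\end{proof}

We can now prove the main result. A SAVE \emph{with $N$ scenarios} is one for which $\Omega$ consists of $N$ points, each of positive probability.

\begin{theorem}\label{exact}
Let $n\ge3$ and $D=n(3n+5)/2$.
\begin{enumerate}
\item[(i)] Every SAVE of order $n$ has a rule with at most $D$ points and $\vartheta_Q=\vartheta$, and a rule with at most $D-1$ points and $\emptyset\ne\vartheta_Q\subseteq\vartheta$. The points can be taken from any set of probability one. Under Assumption \ref{qmc}, they can be taken from $Q_k$ for every large $k$.
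\item[(ii)] There is a SAVE of order $n$ with $D$ scenarios such that $\vartheta\not\subseteq\vartheta_Q$ for every rule with at most $D-1$ points.
\item[(iii)] There is a SAVE of order $n$ with $D-1$ scenarios and a unique ERM solution such that $\vartheta_Q\cap\vartheta=\emptyset$ for every rule with at most $D-2$ points.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Carath\'eodory's theorem for cones in $V$ to the rule of Lemma \ref{finite}. This gives
\[
F-F(0)=\sum_{i=1}^Jw_if_i,\qquad w_i>0,
\]
where the functions $f_i=f_{[A(\omega_i),b(\omega_i)]}$ are linearly independent. So $J\le D$, and this rule has $\vartheta_Q=\vartheta$.

It remains to remove one point when $J=D$. Take $\bar x\in\vartheta$, and expand $\psi(x)=x_1^2-2\bar x_1x_1$ as $\sum_ic_if_i$. By \eqref{coef}, each nonzero nonnegative combination of the $f_i$ has $P\succ0$. The matrix $P$ of $\psi$ has rank one, so some $c_i$ is negative. Let $t=\min\{w_i/|c_i|:c_i<0\}$. The weights $w_i+tc_i$ are nonnegative and at least one is zero. Not all are zero, since $F-F(0)+t\psi$ has $P\succ0$. They define a rule whose objective is $F+t\psi$ up to a constant. As $F$ and $\psi$ have the common minimizer $\bar x$, every minimizer of $F+t\psi$ minimizes $F$.

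(ii) Apply Lemma \ref{basis} with $L=0$, and give $B_1,\dots,B_D$ probabilities proportional to $w_1,\dots,w_D$. Then $\vartheta=X$. If $X\subseteq\vartheta_Q$, then $F_Q-F_Q(0)$ is a multiple of $f_0$ by Lemma \ref{rigid}. By linear independence, the weight vector of $Q$ is a nonzero multiple of $w$. So $Q$ uses all $D$ points.

(iii) Apply Lemma \ref{basis} with $L=L^*$, so that $N=D-1$. Consider the closed set
\[
\mathcal C=\{f\in V:f(x)\ge f(x^*)\text{ for all }x\in\R^n\}.
\]
If $f\in\mathcal C\cap H$, all terms in \eqref{Lstar} vanish, so $f$ is a multiple of $f_0$ by Lemma \ref{rigid}. Put $Z=\nabla q(B_1)$ and
\[
\Psi(v,t)=v_1f_{B_1+tZ}+\sum_{i=2}^{D-1}v_if_{B_i},\qquad v\in\R^{D-1},\ t\in\R .
\]
Let $\Lambda$ be the compact set of probability vectors in $\R^{D-1}$ with a zero entry. For $v\in\Lambda$, the function $\Psi(v,0)$ lies in $H$ and is not a multiple of $f_0$, so it is outside $\mathcal C$. By compactness there is $t_0>0$ such that
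\begin{equation}\label{miss}
\Psi(v,t)\notin\mathcal C\qquad\text{for all }v\in\Lambda,\ |t|<t_0 .
\end{equation}
At $(w,0)$, the partial derivatives of $\Psi$ in $v$ form a basis of $H$, and $L^*(\partial_t\Psi)=w_1\tr(Z^TZ)>0$. By the inverse function theorem, $\Psi$ maps each neighborhood of $(w,0)$ onto a neighborhood of $f_0$ in $V$. So for small $\eta>0$ there are $w'>0$ and $|t|<t_0$ with
\[
\Psi(w',t)(x)=f_0(x)+\eta\big(\|x-x^*\|^2-\|x^*\|^2\big).
\]
Give the scenarios $B_1+tZ,B_2,\dots,B_{D-1}$ probabilities proportional to $w'$. Then $\vartheta=\{x^*\}$. The normalized weight vector of a rule with at most $D-2$ points lies in $\Lambda$, and \eqref{miss} shows that $x^*\notin\vartheta_Q$.
\end{proof}

\begin{remark}
A SAVE with finitely many scenarios can be realized on $[0,1]$ with $C^\infty$ data. Take $A$ and $b$ constant on each of several disjoint closed intervals, and let $\rho$ be supported in these intervals with the required masses. Points with $\rho=0$ carry no weight in the rules of \cite{DSNZ}. For rules supported in $\{\rho>0\}$, the lower bounds of this section and the next thus hold for smooth data depending on a single random parameter.
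\end{remark}

\section{Discrete approximation with prescribed accuracy}

Let $0<\eps\le1$, and call $x$ \emph{$\eps$-optimal} if $F(x)\le(1+\eps)F^*$. We prove the lower bound first for a binary least squares problem and transfer it to SAVE. Binary variables are encoded by the equations $|s_i|=1$, as in the NP-hardness proof of \cite{M07}.

A \emph{binary problem of size $(d,a,r)$} consists of a finite set $\Omega$ with a positive probability vector $\pi$, a nonempty set
\[
\mathcal S=\{s\in\{-1,1\}^d:g_j(s)\ge0,\ j=1,\dots,a\},
\]
and costs $c(s,\omega)=\sum_{l=1}^r\ell_l(s,\omega)^2$, where $g_j$ and $\ell_l(\cdot,\omega)$ are affine functions on $\R^d$. For a probability vector $w$ on $\Omega$, put $c_w=\sum_\omega w_\omega c(\cdot,\omega)$, and let $c^*=\min_{\mathcal S}c_\pi$. We say that the problem \emph{requires $N$ points} if $w$ has at least $N$ nonzero entries whenever some minimizer $s$ of $c_w$ on $\mathcal S$ satisfies $c_\pi(s)\le(1+\eps)c^*$.

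Let $n\ge d+a+2r$. After adding inequalities $0\ge0$, we may assume equality. For $t>0$ and $x=(s,\zeta,\xi,\xi')\in\R^d\times\R^a\times\R^r\times\R^r$, let $\phi(x,\omega)$ have the entries
\begin{equation}\label{rows}
1-|s_i|,\qquad g_j(s)-|\zeta_j|,\qquad t\,\ell_l(s,\omega)+\xi_l-|\xi_l|,\qquad \xi_l-1-|\xi_l'| .
\end{equation}
This is the residual of a SAVE of order $n$ on $(\Omega,\pi)$.

\begin{lemma}\label{embed}
For the SAVE \eqref{rows}, $t^{-2}F^*\to c^*$ as $t\to0$. If the binary problem requires $N$ points and $t$ is small enough, then every rule for which $\vartheta_Q$ contains an $\eps$-optimal point has at least $N$ points.
\end{lemma}

\begin{proof}
Write $F^t_w=\sum_\omega w_\omega\|\phi(\cdot,\omega)\|^2$ for a probability vector $w$. Taking $s\in\mathcal S$, $\zeta_j=g_j(s)$, $\xi_l=1$ and $\xi'_l=0$ shows that
\begin{equation}\label{up}
\min F^t_w\le t^2\min_{\mathcal S}c_w .
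\end{equation}
Let $t_k\to0$ and $w^k\to w$, and let $x^k$ minimize $F^{t_k}_{w^k}$. The first, second and fourth groups in \eqref{rows} do not depend on $\omega$, so by \eqref{up} they tend to zero at $x^k$. Along a subsequence, $s^k$ therefore converges to some $s\in\mathcal S$, and all $\xi^k_l$ are eventually positive. The third group then equals $t_k\ell_l(s^k,\omega)$, so
\begin{equation}\label{low}
F^{t_k}_v(x^k)\ge t_k^2\,c_v(s^k)\qquad\text{for every probability vector }v .
\end{equation}
With $w^k=v=\pi$, inequalities \eqref{up} and \eqref{low} give the first assertion.

If the second assertion fails, we can choose such sequences with $x^k$ being $\eps$-optimal and $w^k$ having fewer than $N$ nonzero entries. Then $w$ also has fewer than $N$ nonzero entries. Taking $v=w^k$ in \eqref{low} and using \eqref{up} shows that $s$ minimizes $c_w$ on $\mathcal S$. Taking $v=\pi$ shows that $c_\pi(s)\le(1+\eps)c^*$. This contradicts the hypothesis.
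\end{proof}

In the next construction, all good solutions have the same cost in every scenario, and any sparse weighting makes some bad solution cheaper. The random-sign estimate in the proof is the classical one for the Gale--Berlekamp switching game \cite{BS71}.

\begin{lemma}\label{had}
Let $p$ be a power of two with $\gamma=\max\{\eps,p^{-1/2}\}\le1/20$. There is a binary problem of size $(3p+1,p,p+2)$ with $c^*=2$ that requires $\min\{p^2,p/\eps^2\}/400$ points.
\end{lemma}

\begin{proof}
Let $(h_{ij})$ be a Hadamard matrix of order $p$, so its entries are $\pm1$ and its norm is $\sqrt p$. Let $\pi$ be uniform on $\Omega=\{1,\dots,p\}^2$, and put $\delta=5\gamma\le1/4$. The variables are $v\in\{-1,1\}^p$, $y^+,y^-\in\{0,1\}^p$ and $\tau\in\{0,1\}$, where each $0$--$1$ variable is written as $(1+s_i)/2$. The constraints are $y^+_i+y^-_i\le\tau$. With $y=y^+-y^-$, define
\[
c(s,(i,j))=(y_i+h_{ij}v_j)^2+\frac1p\sum_{l=1}^p(1-y^+_l-y^-_l)^2+\delta\tau^2 .
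\]
If $\tau=0$, then $y=0$. If $\tau=1$, then $y$ ranges over $\{-1,0,1\}^p$. On $\mathcal S$ we have $(1-y_l^+-y_l^-)^2=1-y_l^2$. Setting $\bar w_i=\sum_jw_{ij}$ and $X_i(v)=\sum_jw_{ij}h_{ij}v_j$, we obtain
\begin{equation}\label{cw}
c_w=2+\delta\tau+\sum_i\Big(\bar w_i-\frac1p\Big)y_i^2+2\sum_iy_iX_i(v).
\end{equation}
For $\tau=0$ this equals $2$. For $\tau=1$ and $w=\pi$ it is at least $2+\delta-2/\sqrt p\ge2+3\gamma>2(1+\eps)$. Hence $c^*=2$, and $c_\pi(s)\le(1+\eps)c^*$ forces $\tau=0$.

Suppose that a point with $\tau=0$ minimizes $c_w$. Then \eqref{cw} is at least $2$ for $\tau=1$ and all $y,v$. We use this in two ways.

First let $y$ be the indicator vector of $J=\{i:\bar w_i<1/(2p)\}$, and average over uniform $v$. This gives $|J|/(2p)\le\delta$, so $|J|\le p/2$.

Next, for each $v$ choose $y\in\{-1,1\}^p$ with $y_iX_i(v)=-|X_i(v)|$. The first sum in \eqref{cw} vanishes, so $2\sum_i|X_i(v)|\le\delta$. Let $k_i$ be the number of $j$ with $w_{ij}>0$. Khintchine's inequality $E_v|\sum_j\alpha_jv_j|\ge\|\alpha\|/\sqrt2$ \cite{Sz76} and the Cauchy--Schwarz inequality give, for $i\notin J$,
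\[
E_v|X_i(v)|\ge\frac{\bar w_i}{\sqrt{2k_i}}\ge\frac1{2p\sqrt{2k_i}} .
\]
Thus $\sum_{i\notin J}k_i^{-1/2}\le\sqrt2\,p\delta$. By H\"older's inequality,
\[
\sum_{i\notin J}k_i\ge\frac{(p-|J|)^3}{\big(\sum_{i\notin J}k_i^{-1/2}\big)^2}\ge\frac p{16\delta^2}=\frac{\min\{p^2,p/\eps^2\}}{400}.\qedhere
\]
\end{proof}

\begin{theorem}\label{approx}
There are absolute constants $c_0,C_0>0$ such that the following hold for all $n\ge1$ and $0<\eps\le1$.
\begin{enumerate}
\item[(i)] Every SAVE of order $n$ has a rule with at most $C_0\min\{n^2,n/\eps^2\}$ points for which every point of $\vartheta_Q$ is $\eps$-optimal. The points of the rule can be taken from the sets named in Theorem \ref{exact}(i).
\item[(ii)] There is a SAVE of order $n$ with finitely many scenarios such that, for every rule with fewer than $c_0\min\{n^2,n/\eps^2\}$ points, no point of $\vartheta_Q$ is $\eps$-optimal. If $\eps\le1/20$, it can be chosen so that
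\begin{equation}\label{flat}
\|\phi(x,\omega)\|^2\le36F(x)\qquad\text{for all }x\text{ and }\omega .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The first step in the proof of Theorem \ref{exact}(i) is valid for all $n\ge1$ and gives at most $D\le4n^2$ points. For the other bound we use \cite[Theorem 3]{CHS16}: if $G$ is a finite sum of positive semidefinite matrices $G_i$ of order $d$ and $0<\eta<1$, there is $y\ge0$ with $O(d/\eta^2)$ nonzero entries such that $G\preceq\sum_iy_iG_i\preceq(1+\eta)G$. Apply this with $d=2n+1$ and $\eta=\eps/2$ to the rule of Lemma \ref{finite}. The resulting rule satisfies $F\le F_Q\le(1+\eps)F$, which suffices.

(ii) We take $c_0\le3077^{-2}$, so that any deterministic equation works for $n<3077$. For $n\ge3077$, let $p$ be the largest power of two with $6p+5\le n$. Then $p\ge512$ and $p\ge n/17$.

If $\eps\le1/20$, Lemmas \ref{embed} and \ref{had} give the lower bound. To check \eqref{flat}, take $t$ so small that also $t\le1/4$ and $t^2\le F^*$. This is possible because $t^{-2}F^*\to2$. Only one entry of $\phi$ depends on $\omega$, and $|y_i+h_{ij}v_j|\le2\|s\|_\infty$ for all $s\in\R^d$. The first group in \eqref{rows} gives $\|s\|_\infty\le1+\sqrt{F(x)}$. Comparing $\omega$ with a scenario $\omega'$ for which $\|\phi(x,\omega')\|^2\le F(x)$, we get
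\[
\|\phi(x,\omega)\|\le\sqrt{F(x)}+4t\big(1+\sqrt{F(x)}\big)\le6\sqrt{F(x)} .
\]

If $\eps>1/20$, then $n/\eps^2\le6800p$, so it is enough to find a binary problem that requires $p$ points. Take $y\in\{0,1\}^p$, the uniform distribution on $\{1,\dots,p\}$, and
\[
c(y,i)=3p\,y_i^2+\frac1p\sum_{l=1}^p(1-y_l)^2 .
\]
This problem has size $(p,0,p+1)$. We have $c_\pi(0)=1$ and $c_\pi(y)\ge3$ for $y\ne0$. If some $w_i=0$, then $y=0$ does not minimize $c_w$, because setting $y_i=1$ lowers the cost. So the problem requires $p$ points, and Lemma \ref{embed} applies.
\end{proof}

The weights in part (i) depend on the second moments of the data. Under a moment condition, equal weights at random points also reach the order $n/\eps^2$. This follows by a standard lower-tail argument; see Oliveira \cite{O16} for a related bound on random quadratic forms.

\begin{theorem}\label{mc}
Suppose that $E\|\phi(x,\omega)\|^6\le\kappa^3F(x)^3$ for all $x$, where $\kappa\ge1$. Let $Q$ consist of $N$ independent samples from $\PP$ with weights $1/N$, and let $0<\alpha<1$. If $N\ge C\kappa^2n/(\alpha\eps)^2$, where $C$ is an absolute constant, then with probability at least $1-\alpha$ every point of $\vartheta_Q$ is $\eps$-optimal.
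\end{theorem}

\begin{proof}
Let $\PP_N$ be the empirical measure. We use the following bound \cite[Theorem 13.7]{BLM13}, with an absolute constant $C_1\ge1$. For a countable class of events of VC dimension at most $v$, each of probability at most $p$,
\begin{equation}\label{vc}
E\sup(\PP-\PP_N)_+\le C_1\sqrt{pv(1+\log(1/p))/N},
\end{equation}
provided that $p\ge C_1v(1+\log(1/p))/N$. If the proviso fails, \eqref{vc} still holds, since its left side is at most $p$.

For rational $x$ with $F(x)>0$, put $\psi_x=\|\phi(x,\cdot)\|^2/F(x)$. Let $T$ be the supremum of $(1-F_Q(x)/F(x))_+$ over these $x$. By continuity, $F_Q\ge(1-T)F$ on $\R^n$. For fixed $t>0$, the events $\{\psi_x>t\}$ have probability at most $p_t=\min\{1,(\kappa/t)^3\}$, and they have the form $\{\omega:z^T\Gamma(\omega)z>t\}$ with $z\in\R^{2n+1}$. A class defined by one polynomial inequality of bounded degree with $k$ real parameters has VC dimension $O(k)$ \cite{GJ95}. Since
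\[
1-\frac{F_Q(x)}{F(x)}=\int_0^\infty(\PP-\PP_N)\{\psi_x>t\}\,dt,
\]
inequality \eqref{vc} gives, with absolute constants $C_2$ and $C_3$,
\[
ET\le C_2\sqrt{n/N}\int_0^\infty\sqrt{p_t(1+\log(1/p_t))}\,dt=C_3\kappa\sqrt{n/N}.
\]
For a fixed $\bar x\in\vartheta$, a variance bound gives $E|F_Q(\bar x)-F^*|\le\kappa F^*/\sqrt N$. If $C$ is large enough, Markov's inequality shows that with probability at least $1-\alpha$ both $T\le\eps/3$ and $F_Q(\bar x)\le(1+\eps/3)F^*$. On this event every $x\in\vartheta_Q$ satisfies
\[
F(x)\le\frac{1+\eps/3}{1-\eps/3}\,F^*\le(1+\eps)F^*.\qedhere
\]
\end{proof}

\begin{remark}
Let $n^{-1/2}\le\eps\le1/20$. By \eqref{flat}, the equations of Theorem \ref{approx}(ii) satisfy the hypothesis of Theorem \ref{mc} with $\kappa=36$. On these equations, no choice of points and weights improves on plain Monte Carlo sampling, at a fixed confidence level, by more than a constant factor in the number of points.
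\end{remark}

\section{Conclusions}

The convergence theorem of \cite{DSNZ} holds with a linear error bound, even when the solution set is unbounded. For $n\ge3$, its conclusion can be reached without a limit by reweighting $n(3n+5)/2-1$ of the sample points, one more point recovers the entire solution set, and neither number can be lowered. For relative accuracy $\eps$, the optimal number of points has order $\min\{n^2,n/\eps^2\}$. These results concern the size of the discrete problem, which remains NP-hard to solve. We have not determined the exact thresholds for $n\le2$ or the best constants in Theorem \ref{approx}.

\begin{thebibliography}{99}
\bibitem{M07} Mangasarian, O.L.: Absolute value programming. Computational Optimization and Applications, 36: 43--53 (2007)
\bibitem{MM06} Mangasarian, O.L., Meyer, R.R.: Absolute value equations. Linear Algebra and its Applications, 419: 359--367 (2006)
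\bibitem{DSNZ} Du, S., Sun, J., Niu, S., Zhang, L.: Stochastic absolute value equations. arXiv:2207.05918 (2022)
\bibitem{CF05} Chen, X., Fukushima, M.: Expected residual minimization method for stochastic linear complementarity problems. Mathematics of Operations Research, 30: 1022--1038 (2005)
\bibitem{CZF09} Chen, X., Zhang, C., Fukushima, M.: Robust solution of monotone stochastic linear complementarity problems. Mathematical Programming, 117: 51--80 (2009)
\bibitem{FCF07} Fang, H., Chen, X., Fukushima, M.: Stochastic $R_0$ matrix linear complementarity problems. SIAM Journal on Optimization, 18: 482--506 (2007)
\bibitem{S94} Shapiro, A.: Quantitative stability in stochastic programming. Mathematical Programming, 67: 99--108 (1994)
\bibitem{R57} Richter, H.: Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten. Bl\"atter der Deutschen Gesellschaft f\"ur Versicherungsmathematik, 3: 147--162 (1957)
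\bibitem{MJF19} Maalouf, A., Jubran, I., Feldman, D.: Fast and accurate least-mean-squares solvers. Advances in Neural Information Processing Systems, 32 (2019)
\bibitem{BSS12} Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM Journal on Computing, 41: 1704--1721 (2012)
\bibitem{CHS16} de Carli Silva, M.K., Harvey, N.J.A., Sato, C.M.: Sparse sums of positive semidefinite matrices. ACM Transactions on Algorithms, 12: Article 9 (2016). Numbering as in arXiv:1107.0088
\bibitem{ACK16} Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D.P., Zhang, Q.: On sketching quadratic forms. Proceedings of ITCS (2016). arXiv:1511.06099
\bibitem{CKST19} Carlson, C., Kolla, A., Srivastava, N., Trevisan, L.: Optimal lower bounds for sketching graph cuts. Proceedings of SODA (2019). arXiv:1712.10261
\bibitem{HMSY25} Hanneke, S., Moran, S., Shlimovich, A., Yehudayoff, A.: Data selection for ERMs. Proceedings of COLT (2025). arXiv:2504.14572
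\bibitem{Z26} Zhang, G.: Exact recovery thresholds for weighted data selection in vector-valued linear regression. arXiv:2608.30254 (2026)
\bibitem{H52} Hoffman, A.J.: On approximate solutions of systems of linear inequalities. Journal of Research of the National Bureau of Standards, 49: 263--265 (1952)
\bibitem{N92} Niederreiter, H.: Random Number Generation and Quasi-Monte Carlo Methods. SIAM, Philadelphia (1992)
\bibitem{W69} Wilson, M.W.: A general algorithm for nonnegative quadrature formulas. Mathematics of Computation, 23: 253--258 (1969)
\bibitem{P89} Padberg, M.: The Boolean quadric polytope: some characteristics, facets and relatives. Mathematical Programming, 45: 139--172 (1989)
\bibitem{BN01} Ben-Tal, A., Nemirovski, A.: Lectures on Modern Convex Optimization. SIAM, Philadelphia (2001)
\bibitem{SZ03} Sturm, J.F., Zhang, S.: On cones of nonnegative quadratic functions. Mathematics of Operations Research, 28: 246--267 (2003)
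\bibitem{BS71} Brown, T.A., Spencer, J.H.: Minimization of $\pm1$ matrices under line shifts. Colloquium Mathematicum, 23: 165--171 (1971)
\bibitem{Sz76} Szarek, S.J.: On the best constants in the Khinchin inequality. Studia Mathematica, 58: 197--208 (1976)
\bibitem{O16} Oliveira, R.I.: The lower tail of random quadratic forms with applications to ordinary least squares. Probability Theory and Related Fields, 166: 1175--1194 (2016)
\bibitem{BLM13} Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press, Oxford (2013)
\bibitem{GJ95} Goldberg, P.W., Jerrum, M.R.: Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 18: 131--148 (1995)
\end{thebibliography}

\end{document}
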